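# Sharp bounds on the number of spikes for fractional delay differential equations and weakly singular Volterra delay integral equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum principles of Gasimov, Asadzade and Mahmudov rest on a Liapunov-type lemma: a weakly singular integral can be reproduced with arbitrary accuracy, uniformly in time, from a set of prescribed measure $\delta$. We determine, up to constants, the worst-case accuracy when this set is a union of $N$ intervals. The result covers every order $\alpha\in(0,1)$, every concave modulus of continuity in the outer time variable, and majorants in $L^q$ with $q>1/\alpha$. It is uniform in $N$ and in $\delta\le1/2$. For Hölder exponent $\lambda$ the answer is $\delta^{\alpha-1}N^{-\alpha}+N^{-\lambda-1/2}$. For general moduli it changes form at $\alpha=1/2$. We then apply the result to spike variations of Volterra delay equations with bounded free term, and end with an explicit example.

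## 1. INTRODUCTION

The Pontryagin maximum principle is proved by altering an optimal control on a small set of times. For an ordinary differential equation, a spike of length $\delta$ moves the state by $O(\delta)$. For an equation of order $\alpha<1$ it can move the state by about $\delta^\alpha$. A first-order expansion that is uniform in time therefore needs many spikes.

Gasimov, Asadzade and Mahmudov [1] use such variations for the fractional delay differential equation
$$
{}^{C}D_t^\alpha y(t)=f(t,y(t),y(t-h),u(t)) \tag{1.1}
$$
and for the more general Volterra delay integral equation
$$
y(t)=\eta(t)+\int_0^t\frac{f(t,s,y(s),y(s-h),u(s))}{(t-s)^{1-\alpha}}\,ds. \tag{1.2}
$$
Both have zero history. We rescale the time interval to $[0,1]$.

The proofs in [1] rely on a lemma of Lin and Yong [2], recorded as [1, Lemma 2.2]. Suppose that $\varphi(t,s)$ has a majorant in $L^q$, $q>1/\alpha$, and a modulus of continuity $\omega$ in $t$. The lemma says that
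$$
R_E\varphi(t)=\int_0^t\Big(\frac{1_E(s)}{\delta}-1\Big)\frac{\varphi(t,s)}{(t-s)^{1-\alpha}}\,ds \tag{1.3}
$$
can be made uniformly small by a suitable set $E$ of measure $\delta$. It does not say how complicated $E$ must be.

This article answers two questions. The first is how small (1.3) can be made when $E$ consists of $N$ intervals. For concave $\omega\le1$ and $\delta\le1/2$, Theorem 3.1 shows that the worst-case error has the exact order
$$
\delta^{\alpha-1}N^{-\alpha}+W(N),\qquad W(N)=\sum_{j=1}^N\frac1j\,\Theta\Big(\frac jN\Big)\,\omega\Big(\frac{2^{-j}}N\Big), \tag{1.4}
$$
where
$$
\Theta(r)=\begin{cases}r^\alpha,&\alpha<1/2,\\ \sqrt{r\log(e/r)},&\alpha=1/2,\\ \sqrt r,&\alpha>1/2.\end{cases}
$$
For (1.1) we may take $\omega=0$, and the rate for fixed $\delta$ is $N^{-\alpha}$. For (1.2) the same rate survives under rather weak continuity in $t$. When $\alpha>1/2$, the exact requirement is $\omega(r)=O(r^{\alpha-1/2})$. When $\alpha=1/2$, it is $\omega(r)=O(1/\log(1/r))$.

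The second question is how many spikes the uniform expansion $y^\delta=y^*+\delta Y+o(\delta)$ of [1, Lemma 3.1] requires. For bounded free terms and generators with Lipschitz state derivatives, Theorem 3.2 shows that $N\delta^{(1-\alpha)/\alpha}\to\infty$ suffices. This condition is already necessary for ${}^CD^\alpha_t y=u$.

In [1], [2], and in Moon's work on state constraints [3], the lemma is qualitative, and we know of no earlier sharp rate for it. Finitely many integrals can be reproduced exactly with a proportional number of intervals ([4], [5]). Imposing exactness at $N$ instants, however, leaves a term $\omega(1/N)$ between them. Sum-up rounding gives rates for ordinary differential equations and for sufficiently regular integral operators ([6], [7]). It chooses $E$ without looking at $\varphi$, and no such rule can beat the order $\omega(1/N)$; see Remark 3.1.

An extra factor $N^{-1/2}$ is familiar from approximation by zonotopes and by neural networks ([8], [9]). Our upper bound uses the partial colouring method of Beck and Spencer ([10], [11]), chaining in the spirit of Matoušek [8], and rounding by binary digits as in [12]. The function $\Theta$ comes from Montgomery-Smith's description of Rademacher sums [13]. The lower bound uses his grouping argument and the small-ball method of Koltchinskii and Mendelson [14].

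## 2. Preliminaries

Let $\Delta=\{(t,s):0\le s<t\le1\}$. Fix $0<\alpha<1$, $1/\alpha<q\le\infty$ and the dimension $n$. Put
$$
k(t)=t^{\alpha-1},\qquad \gamma=\alpha/2.
$$
Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\gtrsim,\asymp$ depend only on $\alpha,q,n$.

**Definition 2.1.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,1]\to[0,1]$ with $\omega(0)=0$. We allow $\omega\equiv0$.

We extend $\omega$ and $\Theta$ as constants beyond $r=1$. Concavity gives $\omega(ar)\le a\,\omega(r)$ for $a\ge1$. On $[0,1]$, every modulus of continuity in the sense of [1] is dominated by a multiple of a concave one.

**Definition 2.2.** The class $\mathcal F_\omega$ consists of the Borel functions $\varphi:\Delta\to\mathbb R^n$ such that, for some $\bar\varphi$ with $\|\bar\varphi\|_q\le1$,
$$
|\varphi(t,s)|\le\bar\varphi(s),\qquad|\varphi(t,s)-\varphi(t',s)|\le\omega(|t-t'|)\,\bar\varphi(s).
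$$
The family $\mathscr E_{\delta,N}$ consists of the subsets of $[0,1]$ of measure $\delta$ that are unions of at most $N$ intervals.

The function $\Theta$ is nondecreasing and satisfies
$$
\Theta(ar)\le\sqrt a\,\Theta(r)\quad(a\ge1),\qquad\Theta(ar)\lesssim a^\gamma\,\Theta(r)\quad(a,r\le1). \tag{2.1}
$$
Group the terms of $W$ by $2^l\le j<2^{l+1}$ for an upper bound, and by $2^{l-1}<j\le2^l$ for a lower bound. This gives
$$
W(N)\asymp\sum_{1\le2^l\le N}\Theta(2^l/N)\,\omega(2^{-2^l}/N)\lesssim\omega(1/N). \tag{2.2}
$$
Termwise comparison gives
$$
W(N')\le(N/N')^{3/2}\,W(N)\qquad(N'\le N). \tag{2.3}
$$

**Lemma 2.1** ([15]). *Let $\mathcal M$ be the uncentred Hardy–Littlewood maximal operator, $F\in L^1(\mathbb R)$ and $0<\vartheta<1$. Then $w=(\mathcal MF)^\vartheta$ satisfies $\mathcal Mw\le C_\vartheta w$ almost everywhere.*

The weak $(1,1)$ inequality also gives $\int_0^1w\le C_\vartheta\|F\|_1^\vartheta$.

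**Lemma 2.2** (after [10], [11]). *Put $\Psi(\mu)=\log(e/\mu)$ for $0<\mu<1$ and $\Psi(\mu)=e^{-\mu^2/4}$ for $\mu\ge1$. There is an absolute constant $c_0>0$ with the following property. Let finitely many $v_j\in\mathbb R^p$ and $\mu_j>0$ satisfy $\sum_j\Psi(\mu_j)\le c_0p$. Then some $\chi\in\{-1,0,1\}^p$ has at least $p/10$ nonzero entries and satisfies $|\langle\chi,v_j\rangle|\le\mu_j|v_j|$ for all $j$.*

*Proof.* Discard the zero vectors. Let $\xi$ be uniform on $\{\pm1\}^p$, and let $Z_j$ be the integer nearest to $\langle\xi,v_j\rangle/(2\mu_j|v_j|)$. Then $\mathbb E|Z_j|\le1/\mu_j$. For $\mu_j\ge1$, Hoeffding's inequality gives $\mathbb E|Z_j|\le Ce^{-\mu_j^2/2}$.

By Gibbs' inequality, for every $\vartheta>0$ the entropy of $Z_j$ is at most
$$
\vartheta\,\mathbb E|Z_j|+\log\sum_{a\in\mathbb Z}e^{-\vartheta|a|}.
$$
Take $\vartheta=\mu_j$ if $\mu_j<1$, and $\vartheta=\mu_j^2/2$ otherwise. The entropy is then at most $C\Psi(\mu_j)$.

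For small $c_0$, the vector $(Z_j)$ has entropy at most $p/4$, so it takes some value with probability at least $e^{-p/4}$. A Hamming ball of radius $p/10$ has probability at most $e^{-0.32p}$. Hence two sign vectors $\xi,\xi'$ give the same $(Z_j)$ and differ in more than $p/10$ places. Take $\chi=(\xi-\xi')/2$. ∎

**Lemma 2.3** (symmetrization and the maximal inequality; see [16]). *Let $X_1,\dots,X_P$ be independent random elements of finite sets. Let $\mathcal G$ be a family of $P$-tuples $(g_i)$ of $\{0,1\}$-valued functions. Suppose that, for each outcome, the vector $(g_i(X_i))_i$ takes at most $\Pi$ values as $g$ ranges over $\mathcal G$. Then*
$$
\mathbb E\sup_{g\in\mathcal G}\Big|\sum_i\big(g_i(X_i)-\mathbb Eg_i(X_i)\big)\Big|\le2\sqrt{2P\log(2\Pi)}.
$$

**Lemma 2.4.** *Let $x$ be bounded and measurable, and let $z(t)=\int_0^tk(t-s)x(s)\,ds$. For $0<\ell<1$ and $1\le p\le\infty$,*
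$$
\Big\|\int_{\cdot}^{\cdot+\ell}x(s)\,ds\Big\|_{L^p(0,1-\ell)}\lesssim\ell^{1-\alpha}\|z\|_{L^p(0,1)}.
$$

*Proof.* Abel's formula gives $\int_0^tx=\frac{\sin\pi\alpha}{\pi}\int_0^t(t-s)^{-\alpha}z(s)\,ds$. The function $t^{-\alpha}1_{t>0}$ differs from its translate by $\ell$ by $2\ell^{1-\alpha}/(1-\alpha)$ in $L^1(\mathbb R)$. Apply Young's inequality. ∎

## 3. Main results

### 3.1. The sharp form of the Liapunov-type lemma

**Problem (P).** Find the order of
$$
D(N,\delta)=\sup_{\varphi\in\mathcal F_\omega}\ \inf_{E\in\mathscr E_{\delta,N}}\ \sup_{t\in[0,1]}|R_E\varphi(t)|.
$$

**Theorem 3.1.** *Let $0<\alpha<1$ and $q>1/\alpha$. For every modulus $\omega$ as in Definition 2.1, every $N\ge1$ and every $0<\delta\le1/2$,*
$$
D(N,\delta)\asymp\delta^{\alpha-1}N^{-\alpha}+W(N),
$$
*with constants depending only on $\alpha,q,n$. The lower bound already holds for scalar functions with $|\varphi|\le1$ that have modulus $\omega$ in both variables.*

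*Proof.* Steps 1–5 prove the upper bound, and Steps 6–8 prove the lower bound.

**Step 1.** ***A change of time.*** If $q=\infty$, replace it by $2/\alpha$. Given $\varphi\in\mathcal F_\omega$, put
$$
w=\big(\mathcal M[(1+\bar\varphi^q)1_{[0,1]}]\big)^{1/(\alpha q)},\qquad\theta(t)=\frac{\int_0^tw}{\int_0^1w}.
$$
Almost everywhere on $[0,1]$ we have $w\ge1$, $\bar\varphi\le w^\alpha$ and $\mathcal Mw\lesssim w$. Also $\int_0^1w\asymp1$. Thus $\theta$ is an absolutely continuous bijection of $[0,1]$ with Lipschitz inverse. Let $\rho=(\theta^{-1})'$.

For $s<t<t'$, write $\sigma,\tau,\tau'$ for their images under $\theta$, and set
$$
K(\tau,\sigma)=\varphi(t,s)\,k(t-s)/\theta'(s).
$$
The inequality $\mathcal Mw\lesssim w$ gives, for almost every $s$,
$$
\tau-\sigma\lesssim(t-s)\,w(s),\qquad\frac{t'-t}{t'-s}\lesssim\frac{\tau'-\tau}{\tau'-\sigma}.
$$
Consequently
$$
\bar\varphi(s)k(t-s)/\theta'(s)\lesssim\big((t-s)w(s)\big)^{\alpha-1}\lesssim k(\tau-\sigma).
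$$
Moreover, $0\le1-k(t'-s)/k(t-s)\le(t'-t)/(t'-s)$. After setting $K=0$ for a null set of $\sigma$, we obtain
$$
\begin{aligned}
|K(\tau,\sigma)|&\lesssim k(\tau-\sigma),\\
|K(\tau',\sigma)-K(\tau,\sigma)|&\lesssim k(\tau-\sigma)\Big(\omega(\tau'-\tau)+\frac{\tau'-\tau}{\tau'-\sigma}\Big).
\end{aligned} \tag{3.1}
$$

For $N=2^b$ we shall construct a union $G$ of at most $C_0N$ intervals such that $\int_G\rho=\delta$ and
$$
\sup_\tau\Big|\int_0^\tau\Big(\frac{1_G(\sigma)}\delta-1\Big)K(\tau,\sigma)\,d\sigma\Big|\lesssim\delta^{\alpha-1}N^{-\alpha}+W(N). \tag{3.2}
$$
Taking $E=\theta^{-1}(G)$ and using (2.3) then proves the upper bound for all $N\ge C_0$.

For $N<C_0$, one interval suffices. Among $\lfloor1/\delta\rfloor$ disjoint intervals of length $\delta$, one has an image under $\theta$ of length at most $2\delta$. By (3.1), its error is $\lesssim\delta^{\alpha-1}$.

**Step 2.** ***Increments of the kernel.*** Divide $[0,1]$ into $N$ equal *blocks*. Call a measure $\nu$ *admissible* if it is a constant multiple of Lebesgue measure on a finite union of intervals and gives each block mass at most $1/N$. For such $\nu$ and $r>0$, define
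$$
[F]_r=\inf\big\{\|F_1\|_{L^1(\nu)}+\sqrt r\,\|F_2\|_{L^2(\nu)}:F=F_1+F_2\big\}.
$$
This norm is monotone in $|F|$, and $\|F\|_{L^1(\nu)}\le[F]_1$.

Let $\zeta$ vanish on $(-\infty,2]$, equal $1$ on $[3,\infty)$, and be affine in between. Put
$$
K_\tau(\sigma)=K(\tau,\sigma)\,\zeta(N(\tau-\sigma)),\qquad d(\sigma)=|\tau-\sigma|+1/N,
$$
with $K_\tau(\sigma)=0$ for $\sigma\ge\tau$. Then $K_0=0$ and $|K_\tau|\lesssim N^{1-\alpha}$. For $0\le\tau'-\tau\le1/N$, (3.1) gives
$$
|K_{\tau'}-K_\tau|\lesssim\omega(\tau'-\tau)\,d^{\alpha-1}+(\tau'-\tau)\,d^{\alpha-2}.
$$

Admissibility implies $\nu\{d\le x\}\le4x$ for all $x>0$. Since $d\ge1/N$, it follows that $\|d^{\alpha-2}\|_{L^2(\nu)}\lesssim N^{3/2-\alpha}$. For $r\le1$, splitting at $d=r$ gives
$$
[d^{\alpha-1}]_r\lesssim r^\alpha+\Big(r\int_r^2x^{2\alpha-2}\,dx\Big)^{1/2}\lesssim\Theta(r).
$$
For $r>1$ the bound $[d^{\alpha-1}]_r\lesssim\Theta(r)$ follows from $\|d^{\alpha-1}\|_{L^1(\nu)}\lesssim1$.

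Write $B=N^{-\alpha}+W(N)$ and, for $0\le l\le b$,
$$
B_l=\Theta(2^l/N)\,\omega(2^{-2^l}/N)+2^{l/2-2^l}N^{-\alpha}.
$$
By (2.2), $\sum_lB_l\lesssim B$. The preceding estimates and (2.1) show that, for every $a>0$,
$$
|\tau-\tau'|\le2^{1-2^l}/N\quad\Longrightarrow\quad[K_\tau-K_{\tau'}]_{a2^l/N}\lesssim\max(a^\gamma,a^{1/2})\,B_l. \tag{3.3}
$$

**Step 3.** ***Colouring a tenth of the cells.*** A *cell* is a finite union of intervals. Each cell $Q$ carries a function $H_Q:Q\to\{\pm1\}$ with at most two sign changes such that
$$
\int_QH_Q=\int_QH_Q\,\rho=0.
$$
To see this, slide across $Q$ a window containing half of its Lebesgue measure. The first and last windows are complementary, so some window also contains half of its $\rho$-measure. Extend $H_Q$ by zero.

Let $\mathcal T_i=2^{-i}\mathbb Z\cap[0,1)$, and let $\pi_i$ denote rounding down to $\mathcal T_i$. Put $i_l=b+2^l-1$ and $\mathcal T=\mathcal T_{i_b}$.

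We claim the following. If $\nu$ is admissible and $p$ disjoint cells each have $\nu$-mass at most $m\le1/N$, then there are $\chi_Q\in\{-1,0,1\}$, at least $p/10$ of them nonzero, with
$$
\max_{\tau\in\mathcal T}\Big|\int\sum_Q\chi_QH_QK_\tau\,d\nu\Big|\lesssim(Nm)^\gamma\,(1+N/p)\,B. \tag{3.4}
$$

For $\tau\in\mathcal T$, the function $K_\tau$ is the sum of one link of each of the following levels:

- coarse links $K_{\pi_i\tau}-K_{\pi_{i-1}\tau}$, $1\le i\le b$, with at most $2^i$ possibilities at level $i$;
- fine links $K_{\pi_{i_{l+1}}\tau}-K_{\pi_{i_l}\tau}$, $0\le l<b$, with at most $N2^{2^{l+1}}$ possibilities at level $l$.

We assign a threshold $\mu$ to every link. At coarse level $i$, put $x=2^i/(\varepsilon_0p)$, and take $\mu=x^{2/\alpha}$ if $x<1$ and $\mu=\sqrt x$ otherwise. At fine level $l$, take $\mu^2=A_0\,2^l(1+N/p)$.

Count the $n$ components of each link separately. The values of $x$ form a geometric progression, so the coarse links contribute
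$$
n\varepsilon_0p\sum_xx\Psi(\mu)\le C\varepsilon_0p
$$
at most to $\sum\Psi(\mu)$. The fine links contribute at most
$$
nN\sum_l\exp\big(2^{l+1}-A_02^l(1+N/p)/4\big).
$$
Since $Ne^{-N/p}\le p$, we can fix $\varepsilon_0$ small and $A_0$ large so that the total is at most $c_0p$.

For each scalar link $F$, choose $F=F_1+F_2$ attaining $[F]_{\mu^2m}$ within a factor $2$. By Cauchy–Schwarz, the vector $(\int H_QF_2\,d\nu)_Q$ has length at most $\sqrt m\,\|F_2\|_{L^2(\nu)}$. Lemma 2.2 now gives $\chi$ such that, for every link,
$$
\Big|\int\sum_Q\chi_QH_QF\,d\nu\Big|\le2[F]_{\mu^2m}.
$$

A coarse link is a sum of at most $N2^{-i}=N/(\varepsilon_0px)$ increments of step $1/N$. By (3.3) with $l=0$, its contribution is
$$
\lesssim\frac N{px}(Nm)^\gamma\max(\mu^\alpha,\mu)\,B_0=\frac Np(Nm)^\gamma\min(x,x^{-1/2})\,B_0.
$$
A fine link contributes $\lesssim(Nm)^\gamma(1+N/p)^{1/2}B_l$, again by (3.3). Summing over the levels proves (3.4).

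**Step 4.** ***Halving a set.*** Let $\nu$ be an admissible multiple of Lebesgue measure on $A$. Suppose that $p-1$ cut points divide $A$ into $p$ cells of mass at most $m\le1/N$. We construct $H:A\to\{\pm1\}$, with $O(p)$ cut points in all, such that $\int_QH=\int_QH\rho=0$ on each of these cells and
$$
\max_{\tau\in\mathcal T}\Big|\int HK_\tau\,d\nu\Big|\lesssim(Nm)^\gamma\,(1+N/p)\,B. \tag{3.5}
$$

Fix $\kappa=\lceil4/\gamma\rceil$. Round $i\ge0$ begins with at most $2^{-i}p$ uncoloured cells, each of mass at most $2^{-\kappa i}m$. While more than $2^{-\kappa-i-1}p$ cells remain, apply Step 3 and set $H=\chi_QH_Q$ on the cells with $\chi_Q\ne0$. This takes a bounded number of applications. Then split each remaining cell into $2^\kappa$ consecutive cells of equal mass, and begin the next round.

No cell remains once $2^{-\kappa-i-1}p<1$. Round $i$ uses $O(2^{-i}p)$ cuts, and its error is
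$$
\lesssim2^{(1-\kappa\gamma)i}(Nm)^\gamma(1+N/p)\,B.
$$
Both series are geometric, which proves (3.5).

**Step 5.** ***Construction of the set.*** Choose $j_0\ge0$ with $2^{-j_0-1}\le\delta<2^{-j_0}$, and put $j_1=j_0+\kappa b$. Start with $S_0=[0,1]$. For $0\le i<j_1$, halve $S_i$ by Step 4, using the measure
$$
d\nu_i=2^{\min(i,j_0)}1_{S_i}\,d\sigma.
$$
Call the resulting function $H_i$. Choose its overall sign so that $S_{i+1}=\{H_i=1\}$ has no more intervals than $S'_{i+1}=\{H_i=-1\}$. The initial cells are chosen as follows.

- For $i<j_0$, divide the part of $S_i$ in each block into $\lceil2^{(j_0-i)/2}\rceil$ cells of equal measure. Thus $p_i=N\lceil2^{(j_0-i)/2}\rceil$.
- For $i\ge j_0$, divide $S_i$ into $p_i=\lceil N2^{-(i-j_0)/\kappa}\rceil$ cells of equal measure.

For $i\le j_0$, the set $S_i$ occupies exactly the fraction $2^{-i}$ of each block. The later sets lie in $S_{j_0}$. Hence all $\nu_i$ are admissible.

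Write $\|\psi\|=\max_{\tau\in\mathcal T}|\int\psi K_\tau\,d\sigma|$. For $i<j_0$ we have $Nm\le2^{-(j_0-i)/2}$ and $N/p_i\le1$. For $i\ge j_0$ we have $Nm\le2^{-(1-1/\kappa)(i-j_0)}$ and $N/p_i\le2^{(i-j_0)/\kappa}$. In both cases (3.5) gives
$$
2^{\min(i,j_0)}\|H_i\|\lesssim2^{-\gamma|i-j_0|/2}B. \tag{3.6}
$$

The sets $S_j$ and $S_j'$ have measure $2^{-j}$ for both $d\sigma$ and $\rho\,d\sigma$. Expand
$$
\delta=\sum_{j_0<j\le j_1}\beta_j2^{-j}+\delta',\qquad\beta_j\in\{0,1\},\quad0\le\delta'<2^{-j_1}.
$$
Let $G$ be the union of the sets $S_j'$ with $\beta_j=1$ and an initial part of $S_{j_1}$ of $\rho$-measure $\delta'$. Then $\int_G\rho=\delta$.

If $S_i$ has $n_i$ intervals, then $n_{i+1}\le(n_i+Cp_i)/2$. Therefore
$$
n_{j_0}\le1+C\sum_{i<j_0}2^{i-j_0}p_i\lesssim N.
$$
The later stages use $\lesssim1+\sum_{j_0\le i<j_1}p_i\lesssim N$ cuts. So $G$ has at most $C_0N$ intervals.

We have $2^j1_{S_j}=1+\sum_{i<j}2^iH_i$. The same identity holds for $S_j'$ with the last sign reversed. By (3.6),
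$$
\|1_G-\delta\|\le2^{-j_0}\sum_{i<j_1}2^{\min(i,j_0)}\|H_i\|+C2^{-j_1}N^{1-\alpha}\lesssim\delta B.
$$

Since $G\subset S_{j_0}$, both $d\sigma$ and $(2\delta)^{-1}1_G\,d\sigma$ are admissible. Thus (3.3), with $l=b$ and $a=1$, extends this bound from $\mathcal T$ to all $\tau\in[0,1]$.

Finally, $K(\tau,\cdot)-K_\tau$ is supported in $[\tau-3/N,\tau]$, and $G$ meets this interval in measure $O(\delta/N)$. By (3.1), this part contributes $\lesssim\delta^{-1}(\delta/N)^\alpha+N^{-\alpha}$ to (3.2). The upper bound is proved.

**Step 6.** ***The first term of the lower bound.*** Take $\varphi\equiv1$. Every $E\in\mathscr E_{\delta,N}$ contains an interval of length $\ell=\delta/N$, on which $1_E/\delta-1\ge1/(2\delta)$. Lemma 2.4 with $p=\infty$ gives
$$
\sup_t|R_E1(t)|\gtrsim\ell^\alpha/\delta=\delta^{\alpha-1}N^{-\alpha}. \tag{3.7}
$$

**Step 7.** ***Sign vectors that detect every set.*** Now $N$ is arbitrary. Put $M=64N$. Let $\mathcal Z$ be the set of $z=(z_0,\dots,z_{M-1})\in\mathbb R^M$ with at most $2N$ *small* entries, meaning $|z_i|<1$. For $M/2\le j<M$, define
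$$
\Lambda_j(z,v)=M^{-\alpha}\sum_{i=0}^{j-2}(j-i)^{\alpha-1}z_iv_i.
$$
We claim that there is a constant $A_1$ with the following property. For each integer $1\le x\le N$, there are lists $V_j$ of $2^{A_1x}$ vectors in $\{\pm1\}^M$ such that
$$
\frac2M\sum_j\max_{v\in V_j}|\Lambda_j(z,v)|\gtrsim\Theta(x/N)\qquad\text{for all }z\in\mathcal Z. \tag{3.8}
$$

Call $j$ *good* for $z$ if, for every $1\le a\le j$, at most $a/4$ of the entries $z_{j-a},\dots,z_{j-1}$ are small. There are at most $8N$ bad indices. Indeed, take the largest bad $j$ and a witnessing $a$, remove the indices in $(j-a,j]$, and repeat. The witnessing windows are disjoint, so their total length is at most $4\cdot2N$. At least $24N$ indices in $[M/2,M)$ are therefore good.

Fix a good $j$. For $1\le a\le N$, the $a$-th entry that is not small, counted downwards from $j-2$, lies within distance $3a$ of $j$. The corresponding coefficient of $v$ in $\Lambda_j$ has absolute value $\gtrsim N^{-\alpha}a^{\alpha-1}$.

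Divide these $N$ coefficients into $x$ groups according to $a$ modulo $x$, and put all other coefficients in the first group. The Euclidean norms of the groups have sum
$$
\gtrsim xN^{-\alpha}\Big(\sum_{1\le a\le N/x}(ax)^{2\alpha-2}\Big)^{1/2}\gtrsim\Theta(x/N).
$$
By the Paley–Zygmund inequality, a Rademacher sum is at least half the norm of its coefficients with probability at least $3/32$. The groups are independent. Thus, for uniformly random $v$,
$$
\mathbb P\big(|\Lambda_j(z,v)|\ge c_1\Theta(x/N)\big)\ge2^{-4x}. \tag{3.9}
$$

Draw each list $V_j$ as $P=2^{A_1x}$ independent uniform sign vectors, independently for different $j$. For $z\in\mathbb R^M$ and a set $S$ of indices $j$, consider the array
$$
1_S(j)\,1\{|\Lambda_j(z,v)|\ge c_1\Theta(x/N)\},\qquad v\in V_j.
$$
Its dependence on $z$ is determined by $MP$ affine hyperplanes in $\mathbb R^M$. These give at most $\sum_{i\le M}2^i\binom{MP}i\le(2eP)^M$ sign patterns. Including the choice of $S$, there are at most $(4eP)^M$ arrays.

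By Lemma 2.3, we can fix the lists so that, for all $z$ and $S$, the sum of the array differs from its expectation by at most $CM\sqrt{P\log P}$. Given $z\in\mathcal Z$, take for $S$ the good indices at which no vector of $V_j$ reaches the threshold. The sum is zero, so (3.9) gives
$$
|S|\,P\,2^{-4x}\le CM\sqrt{P\log P}.
$$
For a large enough integer $A_1$, this forces $|S|\le N$. At least $23N$ indices reach the threshold, and (3.8) follows.

**Step 8.** ***Combining the scales.*** For $0\le l\le l_*=\lfloor\log_2N\rfloor$, let $V_j^l$ be the lists for $x=2^l$, and let $P_l$ be their length. Put
$$
I_j=[j/M,(j+1)/M],\qquad\Theta_l=\Theta(2^l/N),\qquad\ell_{-1}=1/M,\qquad\ell_l=\frac{\ell_{l-1}}{4P_l+1}.
$$

For $j\ge M/2$, define a continuous function $\xi^l:I_j\to[-1,1]^M$ of period $\ell_{l-1}$ as follows. Divide each period into $4P_l+1$ equal parts. On the even-numbered parts, which we call plateaus, $\xi^l$ takes in turn the values $\pm v$, $v\in V_j^l$. It is affine on the other parts and vanishes at both ends of the period. Each plateau of $\xi^l$ is a full period of $\xi^{l+1}$. Hence any choice of one plateau value at each level is attained simultaneously at some $t\in I_j$.

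Let $\tilde\omega$ interpolate $\omega$ linearly at $0,\ell_{l_*},\dots,\ell_0$ and be constant afterwards. Concavity gives
$$
\tilde\omega(r)=\sum_la_l\min(1,r/\ell_l)\le\omega(r),\qquad a_l\ge0.
$$
Set $\xi=\sum_la_l\xi^l$. Each coordinate of $\xi$ has modulus $2\omega$ and is bounded by $\omega(1/M)$.

Let $\beta$ be the tent function on $[0,1]$ with integral $1$. On $I_j\times I_i$, for $j\ge M/2$ and $i\le j-2$, define
$$
\varphi(t,s)=\xi_i(t)\,\beta(Ms-i)\Big(\frac{M(t-s)}{j-i}\Big)^{1-\alpha}.
$$
Put $\varphi=0$ elsewhere. The factor multiplying $\xi_i$ is bounded and has Lipschitz constant $O(M)$. Also $Mr\,\omega(1/M)\le\omega(r)$ for $r\le1/M$, and $\varphi$ vanishes on the boundary of every square. So a fixed positive multiple of $\varphi$ is bounded by $1$ and has modulus $\omega$ in both variables.

For $E\in\mathscr E_{\delta,N}$, put
$$
z_i=M\int_{I_i}\Big(\frac{1_E(s)}\delta-1\Big)\beta(Ms-i)\,ds.
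$$
Unless the interior of $I_i$ contains an endpoint of $E$, the entry $z_i$ equals $-1$ or $1/\delta-1$. Thus $z\in\mathcal Z$. For $t\in I_j$ we have $R_E\varphi(t)=\Lambda_j(z,\xi(t))$. Choose the best plateau at each level, average over $j$, and use (3.8). This yields
$$
\sup_t|R_E\varphi(t)|\ge\frac2M\sum_j\sum_la_l\max_{v\in V_j^l}|\Lambda_j(z,v)|\gtrsim\sum_la_l\Theta_l.
$$

It remains to compare the last sum with $W(N)$. By (2.1) and $\ell_{l+1}\le\ell_l/2$,
$$
\sum_l\Theta_l\,\omega(\ell_l)=\sum_ia_i\sum_l\Theta_l\min(1,\ell_l/\ell_i)\lesssim\sum_ia_i\Theta_i.
$$
There is a constant $l_0$ such that $\ell_l\ge2^{-2^{l+l_0}}/N$ for all $l\ge0$. The term of (2.2) with index $l\ge l_0$ is therefore $\lesssim\Theta_{l-l_0}\,\omega(\ell_{l-l_0})$. By concavity, the terms with $l<l_0$ are $\lesssim\Theta_0\,\omega(\ell_0)$. Hence $\sup_t|R_E\varphi(t)|\gtrsim W(N)$. Together with (3.7), this proves the lower bound. ∎

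**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the following hold, with constants that may also depend on $\omega$.*

*(i) If $\omega(r)=r^\lambda$ with $0<\lambda\le1$, then*
$$
D(N,\delta)\asymp\delta^{\alpha-1}N^{-\alpha}+N^{-\lambda-1/2}.
$$

*(ii) Fix $\delta$. For $\alpha>1/2$, we have $D(N,\delta)=O(N^{-\alpha})$ if and only if $\omega(r)=O(r^{\alpha-1/2})$. For $\alpha=1/2$, this holds if and only if $\omega(r)=O(1/\log(1/r))$ as $r\to0$. For $\alpha<1/2$ and $\omega(r)\asymp(\log(e/r))^{-a}$ with $a>0$, it holds if and only if $a>\alpha$.*

*Proof.* In (i), (2.1) gives $W(N)\asymp N^{-\lambda}\Theta(1/N)$. For $\alpha\le1/2$, both this quantity and $N^{-\lambda-1/2}$ are $O(N^{-\alpha})$.

For (ii) with $\alpha>1/2$, necessity follows from $W(N)\ge N^{-1/2}\omega(1/(2N))$. Sufficiency follows from the computation in (i).

For $\alpha=1/2$, the terms with $j\le\log_2N$ give $\sqrt N\,W(N)\gtrsim\omega(N^{-2})\log N$. Conversely, the logarithmic condition gives
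$$
\sqrt N\,W(N)\lesssim\sqrt{\log(eN)}\sum_{j\ge1}\frac1{\sqrt j\,(j+\log N)}\lesssim1.
$$

For $\alpha<1/2$, we have $N^\alpha W(N)\asymp\sum_{j\le N}j^{\alpha-1}(j+\log N)^{-a}$. This is bounded exactly when $a>\alpha$. ∎

The first inequality in [1, (3.12)] asks for accuracy $\delta$. By (i), reaching that accuracy throughout the Hölder class takes a number of intervals of exact order
$$
\delta^{-\max\{2/\alpha-1,\ 2/(2\lambda+1)\}}.
$$

**Remark 3.1.** A set chosen in advance cannot beat the order $\omega(1/N)$, even for functions with modulus $\omega$ in both variables. Given $E\in\mathscr E_{\delta,N}$, take $\varphi(t,s)=\omega(\operatorname{dist}(s,E))$. The distance is at least $1/(8N)$ on a set of measure at least $1/4$, so $|R_E\varphi(1)|\ge\omega(1/N)/32$.

**Remark 3.2.** The restriction $q>1/\alpha$ is needed. The function $\varphi(t,s)=(1-s)^{-\alpha}/\log(e/(1-s))$ belongs to $L^{1/\alpha}$ in $s$. Yet $R_E\varphi(1)$ diverges for every finite union of intervals $E$.

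### 3.2. Spike variations for the delayed Volterra equation

Consider (1.2), which includes (1.1). Fix two Borel controls $u^*,u$ with values in a separable metric space $U$. We make the following assumption.

**(H)** The functions $\eta,f$ are Borel and $\eta$ is bounded. There are a modulus $\omega$ and $L\in L^q(0,1)$, $q>1/\alpha$, such that for $v\in\{u^*(s),u(s)\}$,
$$
\begin{aligned}
|f(t,s,0,0,v)|&\le L(s),\\
|f(t,s,y,y_h,v)-f(t,s,y',y_h',v)|&\le L(s)\big(|y-y'|+|y_h-y_h'|\big),\\
|f(t,s,y,y_h,v)-f(t',s,y,y_h,v)|&\le L(s)\,\omega(|t-t'|)\big(1+|y|+|y_h|\big).
\end{aligned}
$$
For admissible controls, these inequalities follow from hypothesis (H1′) of [1], with suitable $L$, $q$ and $\omega$.

Let $y^*$ be the state for $u^*$. Let $y^E$ be the state for the control equal to $u$ on $E$ and to $u^*$ elsewhere. Let $\bar y$ solve (1.2) with the averaged generator $(1-\delta)f(\cdot,u^*(s))+\delta f(\cdot,u(s))$.

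When $f$ is differentiable in $(y,y_h)$, let $Y$ solve the variational equation
$$
Y(t)=\int_0^tk(t-s)\big[f_y\,Y(s)+f_{y_h}\,Y(s-h)+\widehat f(t,s)\big]\,ds
$$
with zero history. Here the derivatives are taken along $(y^*,u^*)$, and $\widehat f$ is the change in $f$ along $y^*$ when $u^*(s)$ is replaced by $u(s)$.

**Theorem 3.2.** *Let (H) hold, $N\ge1$ and $0<\delta\le1/2$. The constant $C$ below may also depend on $\|L\|_q$ and $\sup|\eta|$.*

*(a) Some $E\in\mathscr E_{\delta,N}$ satisfies*
$$
\sup_t|y^E(t)-\bar y(t)|\le C\big((\delta/N)^\alpha+\delta W(N)\big).
$$
*For every $\omega,N,\delta$ there is a scalar equation with $L=1$ and $\eta=0$ for which every $E\in\mathscr E_{\delta,N}$ satisfies the reverse inequality, with a constant $c(\alpha)>0$.*

*(b) Suppose also that $f_y,f_{y_h}$ exist and are Lipschitz in $(y,y_h)$ with constant $L(s)$. If*
$$
N(\delta)\,\delta^{(1-\alpha)/\alpha}\to\infty\qquad(\delta\to0), \tag{3.10}
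$$
*then there are $E_\delta\in\mathscr E_{\delta,N(\delta)}$ with $\sup_t|y^{E_\delta}-y^*-\delta Y|=o(\delta)$. For ${}^CD_t^\alpha y=u$ with $u^*=0$ and $u=1$, condition (3.10) is also necessary.*

*Proof.* **Step 1.** ***Comparison with the averaged equation.*** On bounded Borel functions use the norm $\|y\|_*=\sup_te^{-at}|y(t)|$. By Hölder's inequality, the right-hand side of each equation above has Lipschitz constant at most
$$
2\|L\|_q\,\|k(t)e^{-at}\|_{L^{q'}(0,1)},
$$
where $q'$ is the conjugate exponent. This is at most $1/2$ for large $a$. All the solutions therefore exist and are bounded uniformly in $E$ and $\delta$.

Put
$$
\varphi(t,s)=f(t,s,\bar y(s),\bar y(s-h),u(s))-f(t,s,\bar y(s),\bar y(s-h),u^*(s)).
$$
Then $\varphi/C\in\mathcal F_\omega$. Substituting $\bar y$ into the equation for $y^E$ leaves the residual $\delta R_E\varphi$. Hence $\|y^E-\bar y\|_*\le2\delta\|R_E\varphi\|_*$, and Theorem 3.1 gives the upper bound in (a).

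For the lower bound take $U=\{0,1\}$, $u^*=0$, $u=1$, $\eta=0$ and $f(t,s,y,y_h,v)=v\,\varphi(t,s)$. Then $y^E-\bar y=\delta R_E\varphi$, and the lower bound of Theorem 3.1 applies.

**Step 2.** ***The first-order expansion.*** The contraction estimate gives $\|\bar y-y^*\|_*\le C\delta$. By Taylor's formula, $\bar y-y^*-\delta Y$ solves the homogeneous variational equation with an additional free term of size $O(\delta^2)$. Thus $\|\bar y-y^*-\delta Y\|_*\le C\delta^2$.

Under (3.10), we have $(\delta/N)^\alpha=o(\delta)$, and $W(N)\to0$ by (2.2). Part (a) now gives the expansion.

For the stated Caputo equation, $y^E-y^*-\delta Y=\delta R_E1/\Gamma(\alpha)$. Necessity follows from (3.7). ∎

## 4. Example

The function built in Step 8 is chosen at random and depends on $N$. In the Hölder case with $\delta=1/2$, one explicit control problem exhibits the rate for all $N$.

Let $(\epsilon_j)_{j\ge0}$ be the Rudin–Shapiro signs. They satisfy $|\sum_{j<m}\epsilon_je^{2\pi ijx}|\le C\sqrt m$ for all $m$ and $x$ [17]. For $0<\lambda<1$, put
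$$
\Phi(x)=\sum_{j\ge0}\epsilon_j(j+1)^{-\lambda-1/2}e^{2\pi ijx}.
$$
Summation by parts bounds the block $2^m\le j+1<2^{m+1}$ by $C2^{-m\lambda}$. Bernstein's inequality bounds its derivative by $C2^{m(1-\lambda)}$. Thus $\Phi$ is Hölder continuous with exponent $\lambda$.

Consider the following problem, with $U=\{-1,1\}$ and state in $\mathbb R\times\mathbb C=\mathbb R^3$:
$$
\begin{aligned}
y_1(t)&=\int_0^t(t-s)^{\alpha-1}u(s)\,ds,\\
y_2(t)&=(t-\tfrac12)^+\int_0^{1/4}\Phi(4(t-s))\,u(s)\,ds,\\
J(u)&=\int_0^1\big(y_1(t)^2+|y_2(t)|^2\big)\,dt\to\min.
\end{aligned} \tag{4.1}
$$
The state equation has the form (1.2), with $f=u\varphi$ and
$$
\varphi(t,s)=\Big(1,\ (t-\tfrac12)^+\,1_{[0,1/4]}(s)\,(t-s)^{1-\alpha}\,\Phi(4(t-s))\Big).
$$
This function is bounded and $\lambda$-Hölder in $t$, uniformly in $s$.

**Theorem 4.1.** *Let $0<\alpha,\lambda<1$. Let $J_N$ be the infimum in (4.1) over controls with at most $N\ge2$ switchings. Then*
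$$
J_N\asymp N^{-\min\{2\alpha,\ 2\lambda+1\}},
$$
*with constants depending only on $\alpha$ and $\lambda$.*

*Proof.* For $\delta=1/2$ and $u=2\cdot1_E-1$, the state equals $R_E\varphi$. Corollary 3.1(i), with $\lfloor N/2\rfloor$ intervals, gives the upper bound.

Conversely, let $u$ have at most $N$ switchings, and put $\ell=1/(4N)$. Then $|\int_t^{t+\ell}u|=\ell$ on a set of $t$ of measure at least $1/2$. Lemma 2.4 with $p=2$ gives $\int_0^1y_1^2\gtrsim N^{-2\alpha}$.

Next extend $v(x)=u(x/4)$, $0\le x<1$, with period $1$. It has at most $N+1$ jumps per period. For $\tau\ge0$,
$$
2\sum_j|\widehat v(j)|^2(1-\cos2\pi j\tau)=\|v(\cdot+\tau)-v\|_2^2\le4(N+1)\tau.
$$
Average over $0\le\tau\le1/m$, where $m=4(N+1)$. This gives $\sum_{|j|\ge m}|\widehat v(j)|^2\le1/2$. Since $v$ is real and $\|v\|_2=1$, it follows that
$$
\sum_{0\le j<m}|\widehat v(j)|^2\ge\tfrac14.
$$
Finally, Parseval's identity on $[3/4,1]$ yields
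$$
\int_{3/4}^1|y_2|^2\,dt\gtrsim\sum_{j\ge0}(j+1)^{-2\lambda-1}|\widehat v(j)|^2\gtrsim N^{-2\lambda-1}.
$$
The two lower bounds together prove the theorem. ∎

For instance, take $\lambda=1/4$. The best cost with $N$ switchings has order $N^{-2\alpha}$ for $\alpha\le3/4$, and order $N^{-3/2}$ for $3/4\le\alpha<1$.

## References

[1] J. J. Gasimov, J. A. Asadzade, N. I. Mahmudov, Pontryagin maximum principle for fractional delay differential equations and controlled weakly singular Volterra delay integral equations, arXiv:2309.14007.

[2] P. Lin, J. Yong, Controlled singular Volterra integral equations and Pontryagin maximum principle, *SIAM J. Control Optim.* 58 (2020), 136–164.

[3] J. Moon, Maximum principle for state-constrained optimal control problems of Volterra integral equations having singular and nonsingular kernels, arXiv:2203.05165.

[4] C. R. Hobby, J. R. Rice, A moment problem in $L_1$ approximation, *Proc. Amer. Math. Soc.* 16 (1965), 665–670.

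[5] W. Stromquist, D. R. Woodall, Sets on which several measures agree, *J. Math. Anal. Appl.* 108 (1985), 241–248.

[6] S. Sager, H. G. Bock, M. Diehl, The integer approximation error in mixed-integer optimal control, *Math. Program.* 133 (2012), 1–23.

[7] C. Kirches, P. Manns, S. Ulbrich, Compactness and convergence rates in the combinatorial integral approximation decomposition, *Math. Program.* 188 (2021), 569–598.

[8] J. Matoušek, Improved upper bounds for approximation by zonotopes, *Acta Math.* 177 (1996), 55–73.

[9] J. W. Siegel, J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, *Found. Comput. Math.* 24 (2024), 481–537.

[10] J. Beck, Roth's estimate of the discrepancy of integer sequences is nearly sharp, *Combinatorica* 1 (1981), 319–325.

[11] J. Spencer, Six standard deviations suffice, *Trans. Amer. Math. Soc.* 289 (1985), 679–706.

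[12] L. Lovász, J. Spencer, K. Vesztergombi, Discrepancy of set-systems and matrices, *European J. Combin.* 7 (1986), 151–160.

[13] S. J. Montgomery-Smith, The distribution of Rademacher sums, *Proc. Amer. Math. Soc.* 109 (1990), 517–522.

[14] V. Koltchinskii, S. Mendelson, Bounding the smallest singular value of a random matrix without concentration, *Int. Math. Res. Not.* (2015), 12991–13008.

[15] R. R. Coifman, R. Rochberg, Another characterization of BMO, *Proc. Amer. Math. Soc.* 79 (1980), 249–254.

[16] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[17] W. Rudin, Some theorems on Fourier coefficients, *Proc. Amer. Math. Soc.* 10 (1959), 855–859.
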